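# A note on approximating a second order cone program by a semidefinite program of smaller order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sim and Zhao showed that the second order cone in $\Re^{k+1}$ is a linear image of the cone of positive semidefinite matrices of order $k+1$, and Li and Shu showed that the least possible order is $k$. We ask how far the order can be lowered if the image need only lie between the second order cone and the narrower cone $\|\bar x\|\le\gamma x_0$. We prove that the order $r$ always satisfies $r+\sqrt r\ge(1-\sqrt{1-\gamma^2})(k-1)$, and we give an explicit map of order $\gamma^2k+O(k/\log k)$. For fixed $\gamma$ and large $k$, this determines the least order within a factor less than two. As $k\to\infty$, we show that the least order is $(1+o(1))k$ if $\gamma\to1$, and $(1+o(1))\gamma^2k/2$ if $\gamma\to0$ and $\gamma^4k\to\infty$. If linear equations may also be imposed on the matrix, then as $k\to\infty$ the least order is asymptotic to $2\sqrt k$ if $\gamma\to1$, and to $\sqrt{2k}$ if $\gamma\to0$.

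## 1. Introduction

A second order cone program (SOCP) is usually converted into a semidefinite program (SDP) by means of the "arrow" matrix. Let $k\ge2$, and for $0<\gamma\le1$ put

$$C_\gamma:=\{x=(x_0,\bar x^T)^T\in\Re^{k+1}:\|\bar x\|\le\gamma x_0\},\qquad C:=C_1 .$$

Since several cones can be converted one at a time, we consider the problem with a single cone,

$$(\mathcal P)\qquad\min\ c^Tx\quad\text{subject to}\quad a_j^Tx=b_j\ \ (j=1,\dots,m),\quad x\in C .$$

Let $S^r$ be the space of real symmetric matrices of order $r$, and $S^r_+$ its positive semidefinite cone. A linear map $L:\Re^{k+1}\to S^r$ has an adjoint $M':S^r\to\Re^{k+1}$, defined by $L(u)\bullet X=u^TM'(X)$. It gives the SDP

$$(\mathcal P')\qquad\min\ L(c)\bullet X\quad\text{subject to}\quad L(a_j)\bullet X=b_j\ \ (j=1,\dots,m),\quad X\succeq0 .$$

Sim and Zhao [14, Theorem 1] studied the choice

$$L(u)=Arw(u)=\begin{pmatrix}u_0&\bar u^T\\ \bar u&u_0I\end{pmatrix},\qquad r=k+1 .$$

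They gave an explicit positive semidefinite preimage under $M'$ of each $x\in C$, proved that $M'(S^{k+1}_+)\subseteq C$, and determined when the preimage is unique. The first two facts say that $M'(S_+^{k+1})=C$, so $(\mathcal P)$ and $(\mathcal P')$ are equivalent. Further preimages, and the optimal partitions of the two problems, are treated in [13].

The order $k+1$ can be lowered to $k$. Kummer [8] proved that it cannot be lowered below $k/2$, and that $k$ is optimal when $k-1$ is a power of two. Li and Shu [10] recently proved that $k$ is optimal for every $k\ge2$. They also showed that the least order is $\lceil2\sqrt{k-1}\rceil$ when additional linear equations on $X$ are allowed. Both papers use the equivalent language of the unit ball. The bounds in [10] come from the dimension of a set of extreme points, so they give no quantitative information once a small error is permitted. Such errors can matter greatly: $C$ is not polyhedral, but it has small approximate linear programming formulations [2].

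What order is needed if we ask only for

$$C_\gamma\subseteq M'(S^r_+)\subseteq C\ ?\tag{1}$$

For fixed $\gamma$, the theory of almost spherical sections [4] shows that it is proportional to $k$. A routine Gaussian comparison gives the lower bound $(1-o(1))\gamma^2k/4$, and a covering argument gives $\big(1-O(1/\log\frac1{1-\gamma})\big)k$ for $\gamma$ near $1$.

In Section 2 we prove the lower bound

$$r+\sqrt r\ \ge\ \big(1-\sqrt{1-\gamma^2}\big)(k-1)$$

for all $k$ and $\gamma$. We also give two constructions, one explicit and one random. They show that, as $k\to\infty$, the bound is asymptotically exact when $\gamma\to1$, and also when $\gamma\to0$ with $\gamma^4k\to\infty$. In Section 3 we allow additional equations and again find the asymptotic least order at both ends of the range of $\gamma$.

We do not determine the leading constant for a fixed $\gamma\in(0,1)$. At $\gamma=1$, the bound displayed above is weaker than that of [10] by $O(\sqrt k)$, whereas the bound of Section 3 contains the corresponding bound of [10]. Uniqueness of preimages is not considered.

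The main step is Lemma 3, which compares two estimates for a smoothed largest eigenvalue. One of these, Lemma 2, is an analogue for quadratic forms on the sphere of the temperature bound used in simulated annealing [7]. The explicit construction uses the classical anticommuting matrices of Hurwitz and Radon, which were applied to matrix descriptions of the ball in [12]. The random constructions follow the method of Milman and Gordon [5, 6, 11].

## 2. Approximate equivalence between $(\mathcal P)$ and $(\mathcal P')$

We write $\Sigma_n$ for the unit sphere of $\Re^n$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral, Frobenius and trace norms. Given $B_1,\dots,B_k\in S^s$, we put $B(u):=\sum_{i=1}^ku_iB_i$.

**Definition 1.** A linear map $M':S^r\to\Re^{k+1}$ has *order* $r$. It has *accuracy* $\gamma$ if (1) holds. We denote by $r(k,\gamma)$ the least order of a map of accuracy $\gamma$.

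Accuracy can be expressed through eigenvalues.

**Lemma 1.** *There is a map of accuracy $\gamma$ and order at most $r$ if and only if, for some $s\le r$, there are $B_1,\dots,B_k\in S^s$ with*

$$\gamma\le\lambda_{\max}(B(u))\le1\qquad\text{for all }u\in\Sigma_k.\tag{2}$$

*Proof.* Write $M'(X)=(B_0\bullet X,\dots,B_k\bullet X)^T$. If $M'(S^r_+)\subseteq C$, then $B_0\pm B_i\succeq0$, so $B_0\succeq 0$ and $\ker B_0\subseteq\ker B_i$. After removing this kernel and applying a congruence, we may assume $B_0=I_s$ with $s\le r$.

When $B_0=I_s$, the set $M'(S_+^s)$ is the cone over $\{1\}\times K$, where

$$K=\{(B_1\bullet X,\dots,B_k\bullet X)^T:X\succeq0,\ \operatorname{tr}X=1\}.$$

The set $K$ is compact and convex, with support function $\lambda_{\max}(B(u))$. Hence (1) is equivalent to (2). □

The next two lemmas bound the average of $\lambda_{\max}(B(u))$.

**Lemma 2.** *Let $B\in S^s$ and $\theta>0$. If $v\in\Sigma_s$ has density proportional to $\exp(\theta v^TBv)$ with respect to the uniform measure, then*

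$$\mathbb E\,v^TBv\ \ge\ \lambda_{\max}(B)-\frac{s+\sqrt s}{2\theta}.$$

*Proof.* The case $s=1$ is trivial, so let $s\ge2$. Put $\alpha=(s-1)/2$ and $\beta=(s+\sqrt s)/2$. The matrix $D=\theta(\lambda_{\max}(B)I-B)$ is positive semidefinite, and $De=0$ for some unit vector $e$. We must show that $\mathbb E\,v^TDv\le\beta$.

Write $v=\pm\sqrt{1-\rho}\,e+\sqrt\rho\,w$, with $w$ a unit vector orthogonal to $e$. Then $v^TDv=z\rho$, where $z=w^TDw\ge0$. Conditionally on $w$, the density of $\rho\in(0,1)$ is proportional to

$$\rho^{\alpha-1}(1-\rho)^{-1/2}e^{-z\rho}.$$

Let $\mathbb E_z$ denote expectation for this density. It suffices to prove that $\varphi(z):=z\,\mathbb E_z\rho<\beta$ for all $z\ge0$.

Integrating the derivative of $\rho^\alpha(1-\rho)^{1/2}e^{-z\rho}$ over $(0,1)$ gives

$$z\,\mathbb E_z\rho^2=\big(z+\alpha+\tfrac12\big)\mathbb E_z\rho-\alpha .$$

Also $\frac{d}{dz}\mathbb E_z\rho=(\mathbb E_z\rho)^2-\mathbb E_z\rho^2$. These two identities give

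$$z\varphi'=(z-\varphi)(\alpha-\varphi)+\varphi/2.\tag{3}$$

Note that $0\le\varphi(z)\le z$. Suppose that $\varphi$ takes the value $\beta$, for the first time at $z_1$. Let $z_0$ be the last point before $z_1$ at which $\varphi=\alpha$, so that $z_0\ge\alpha$.

On $[z_0,z_1]$, equation (3) gives $\varphi'\le\varphi/(2z)\le1/2$. Hence $z_1\ge\alpha+2(\beta-\alpha)$, that is, $z_1-\beta\ge\beta-\alpha$. Using (3) again,

$$z_1\varphi'(z_1)\le\frac\beta2-(\beta-\alpha)^2=\frac{s+\sqrt s}4-\frac{(\sqrt s+1)^2}4<0 .$$

This contradicts the choice of $z_1$. □

**Lemma 3.** *Let $B_1,\dots,B_k\in S^s$ satisfy $\lambda_{\max}(B(u))\le1$ on $\Sigma_k$, and suppose that $\tau:=(s+\sqrt s)/(k-1)<1$. Then the average $\omega$ of $\lambda_{\max}(B(u))$ over $\Sigma_k$ satisfies*

$$\omega\le\sqrt{\tau(2-\tau)}.$$

*Proof.* Put $Q(v)=(v^TB_1v,\dots,v^TB_kv)^T$. By hypothesis, $\|Q(v)\|\le1$ on $\Sigma_s$. Define

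$$\Phi(z):=\log\int_{\Sigma_s}\exp\big(z^TQ(v)\big)\,dv,\qquad z\in\Re^k .$$

The gradient and Hessian of $\Phi$ are the mean and covariance matrix of $Q(v)$ under the density proportional to $\exp(z^TQ(v))$. Thus $\Phi$ is convex and

$$\Delta\Phi+\|\nabla\Phi\|^2=\mathbb E\|Q(v)\|^2\le1.\tag{4}$$

Let $f(\theta)$ be the average of $\Phi(\theta u)$ over $u\in\Sigma_k$. This function is even and convex, so $y:=f'(\theta)\ge0$ for $\theta>0$.

The average of $\Delta\Phi(\theta u)$ is $f''(\theta)+(k-1)y/\theta$, which is at least $(k-1)y/\theta$. Since $y$ is the average of $u^T\nabla\Phi(\theta u)$, the average of $\|\nabla\Phi(\theta u)\|^2$ is at least $y^2$. So (4) gives

$$y^2+\frac{k-1}\theta\,y\le1.\tag{5}$$

On the other hand, $u^T\nabla\Phi(\theta u)$ is the expectation in Lemma 2 for the matrix $B(u)$. Averaging that lemma over $u$, we obtain

$$\omega\le y+\frac{\tau(k-1)}{2\theta}.\tag{6}$$

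Now take $y_*=\sqrt{\tau/(2-\tau)}\in(0,1)$ and $\theta=(k-1)y_*/(1-y_*^2)$. The left side of (5) is increasing for $y\ge0$ and equals $1$ at $y_*$. Hence $y\le y_*$, and (6) yields

$$\omega\le y_*+\frac{\tau(1-y_*^2)}{2y_*}=\sqrt{\tau(2-\tau)}.\qquad\square$$

We next define the explicit maps. Let $d$ be a power of two, let $1\le h\le d$, and let $N$ be a multiple of $2^d$ with $dN\ge k-1$. We use the following matrices.

- Let $G$ be the group of order $d$ that is a power of $\mathbb Z/2$. For $i\in G$, let $T_i$ be the permutation matrix of the translation $j\mapsto i+j$. The $T_i$ are commuting symmetric involutions.
- Let $\Gamma_i\in S^N$, $i\in G$, be pairwise anticommuting involutions. For example, number the elements of $G$ from $1$ to $d$ and take $\Gamma_i=Z^{\otimes(i-1)}\otimes W\otimes I$, where $Z=\operatorname{diag}(1,-1)$ and $W$ exchanges the two coordinates of $\Re^2$.
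- Fix $H\subseteq G$ with $|H|=h$. Let $E$ be the $dN\times hN$ matrix of the inclusion of $\Re^H\otimes\Re^N$ in $\Re^G\otimes\Re^N$.

**Definition 2.** Put $J_i=T_i\otimes\Gamma_i$, and regard $\Re^{k-1}$ as a coordinate subspace of $\Re^{dN}$. For $z\in\Re^{k-1}$, let $F(z)$ be the $hN\times d$ matrix with columns $E^TJ_iz$, $i\in G$. For $u=(u_0,u_1,z^T)^T$, define

$$L_{d,h}(u):=\begin{pmatrix}(u_0+u_1)I_d&F(z)^T\\ F(z)&(u_0-u_1)I_{hN}\end{pmatrix},\tag{7}$$

and let $M'_{d,h}$ be the adjoint of $L_{d,h}$.

**Theorem 1.** (a) *The map $M'_{d,h}$ has order $d+hN$ and accuracy $\gamma=\sqrt{h/d}$. Indeed, if $x=(x_0,x_1,\xi^T)^T\in C_\gamma$ and $p:=x_0+x_1>0$, then*

$$M(x):=\begin{pmatrix}\dfrac p{2d}I&\dfrac1{2h}F(\xi)^T\\[2mm] \dfrac1{2h}F(\xi)&\dfrac d{2h^2p}F(\xi)F(\xi)^T+\sigma I\end{pmatrix},\qquad\sigma=\frac{x_0^2-x_1^2-(d/h)\|\xi\|^2}{2hNp},$$

*is a positive semidefinite preimage of $x$. It is positive definite if $x\in\operatorname{int}C_\gamma$. Consequently, uniformly in $\gamma\in(0,1]$,*

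$$r(k,\gamma)\le\gamma^2k+O(k/\log k).$$

(b) *For all $k\ge2$ and $0<\gamma\le1$, the order $r$ of any map of accuracy $\gamma$ satisfies*

$$r+\sqrt r\ \ge\ \big(1-\sqrt{1-\gamma^2}\big)(k-1).$$

(c) *Let $k\to\infty$, and let $\gamma=\gamma(k)\le1/2$ satisfy $\gamma^4k\to\infty$. Then*

$$r(k,\gamma)\le(1+o(1))\frac{\gamma^2k}{2(1-\gamma)^2}.$$

*In particular, as $k\to\infty$, we have $r(k,\gamma)=(1+o(1))k$ if $\gamma\to1$, and $r(k,\gamma)=(1+o(1))\gamma^2k/2$ if $\gamma\to0$ and $\gamma^4k\to\infty$.*

*Proof.* (a) The $J_i$ are anticommuting symmetric involutions, so $(\sum_ia_iJ_i)^2=\|a\|^2I$. Also, $J_iEE^TJ_i$ is the orthogonal projection onto $\Re^{i+H}\otimes\Re^N$, so $\sum_iJ_iEE^TJ_i=hI$. These identities give

$$\|F(z)\|\le\|z\|,\qquad F(z)\bullet F(\xi)=h\,z^T\xi.\tag{8}$$

By the first relation, $L_{d,h}(u)\succeq0$ for $u\in C$. Since $C$ is self-dual, $M'_{d,h}$ maps positive semidefinite matrices into $C$.

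Let $x\in C_\gamma$ with $p>0$. Then $x_1^2+(d/h)\|\xi\|^2\le\|\bar x\|^2/\gamma^2\le x_0^2$. So $\sigma\ge0$, and $\sigma>0$ if $x\in\operatorname{int}C_\gamma$. The Schur complement of the first block of $M(x)$ is $\sigma I$, which proves the assertions on definiteness.

By (8), the diagonal blocks of $M(x)$ have traces $(x_0+x_1)/2$ and $(x_0-x_1)/2$, and

$$L_{d,h}(u)\bullet M(x)=u_0x_0+u_1x_1+z^T\xi=u^Tx\qquad\text{for all }u.$$

Thus $M(x)$ is a preimage of $x$. If $p=0$, then $\xi=0$, and $\operatorname{diag}(0,\frac{x_0}{hN}I)$ is a preimage.

Finally, let $k\ge4$ and $\gamma\in(0,1]$ be given. Take for $d$ the largest power of two with $2^d\le\sqrt k$, so that $d>\frac14\log_2k$. Take $h=\lceil\gamma^2d\rceil$ and the least admissible $N$. The order is then at most

$$d+(\gamma^2d+1)\big(k/d+\sqrt k\big)=\gamma^2k+O(k/\log k).$$

(b) Take $s\le r$ and $B_1,\dots,B_k$ from Lemma 1, and put $\tau=(s+\sqrt s)/(k-1)$. If $\tau\ge1$, there is nothing to prove. Otherwise Lemma 3 gives $\gamma^2\le\tau(2-\tau)=1-(1-\tau)^2$. Hence $\tau\ge1-\sqrt{1-\gamma^2}$.

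(c) Let $B_1,\dots,B_k$ be independent standard Gaussian vectors in the Euclidean space $(S^r,\bullet)$. For a compact subset $T$ of its unit sphere, put $w(T)=\mathbb E\max_{Y\in T}B_1\bullet Y$. Gordon's inequalities [5] state that

$$\mathbb E\max_{u\in\Sigma_k}\max_{Y\in T}B(u)\bullet Y\le w(T)+\sqrt k,\qquad\mathbb E\min_{u\in\Sigma_k}\max_{Y\in T}B(u)\bullet Y\ge w(T)-\sqrt k .$$

Let $R_+$ and $R_-$ be the maximum and minimum of $\lambda_{\max}(B(u))$ on $\Sigma_k$. Apply the first inequality to $T=\{vv^T:v\in\Sigma_r\}$, using the standard bound $\mathbb E\lambda_{\max}(B_1)\le\sqrt{2r}$. Apply the second to the set of matrices $P/\sqrt\ell$, where $P$ is an orthogonal projection of rank $\ell$. We obtain

$$\mathbb ER_+\le\sqrt{2r}+\sqrt k,\qquad\mathbb ER_-\ge\mathbb E\,\frac{\lambda_1+\dots+\lambda_\ell}\ell-\sqrt{k/\ell},$$

where $\lambda_1\ge\dots\ge\lambda_r$ are the eigenvalues of $B_1$.

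Fix $\eta\in(0,1)$ and take

$$r=\left\lceil\frac{(1+\eta)^2\gamma^2k}{2(1-\gamma)^2}\right\rceil .$$

Then $r^2/k\to\infty$. By Wigner's theorem [1], the distribution of the eigenvalues of $B_1/\sqrt{2r}$ tends to the semicircle law on $[-1,1]$. Hence there is $\varepsilon>0$, depending only on $\eta$, such that for $\ell=\lceil\varepsilon r\rceil$ and large $r$,

$$\mathbb E\,\frac{\lambda_1+\dots+\lambda_\ell}\ell\ge(1-\eta/8)\sqrt{2r}.$$

To pass to the expectation here, subtract $\operatorname{tr}B_1/r$, which has mean zero and leaves a nonnegative quantity, and use Fatou's lemma.

Since $\sqrt{k/\ell}=o(\sqrt r)$, we have $\mathbb ER_-\ge(1-\eta/4)\sqrt{2r}$ for large $k$. Therefore

$$\mathbb E(R_--\gamma R_+)\ge\gamma\sqrt k\left(\frac{(1-\gamma-\eta/4)(1+\eta)}{1-\gamma}-1\right)>0,$$

where the last step uses $\gamma\le1/2$ and $\eta<1$. So $R_->\gamma R_+$ for some outcome. For that outcome $R_+>0$, and the matrices $B_i/R_+$ satisfy (2). As $\eta$ is arbitrary, Lemma 1 proves (c).

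The last assertion follows by comparing (b) with (a) and (c), noting that $1-\sqrt{1-\gamma^2}\ge\gamma^2/2$. □

For fixed $\gamma$, the ratio of the bounds in (a) and (b) tends to $1+\sqrt{1-\gamma^2}<2$.

Let $(\mathcal P_\gamma)$ be the problem $(\mathcal P)$ with $C_\gamma$ in place of $C$. Write $\operatorname{val}$ for the optimal value, taken to be $+\infty$ for an infeasible problem.

**Corollary 1.** *The inequalities*

$$\operatorname{val}(\mathcal P)\le\operatorname{val}(\mathcal P')\le\operatorname{val}(\mathcal P_\gamma)$$

*hold for all data if and only if $M'$ has accuracy $\gamma$. Thus the bounds of Theorem 1 apply to the least order of a reformulation $(\mathcal P')$ with this guarantee.*

*Proof.* The problem $(\mathcal P')$ has the same value as $(\mathcal P)$ with $M'(S_+^r)$ in place of $C$. This proves sufficiency. For necessity, take $c=0$ and constraints that fix $x$. □

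Because Lemma 3 bounds an average, the lower bound survives when many blocks are used.

**Corollary 2.** *Suppose that a linear image of $S_+^{r_1}\times\dots\times S_+^{r_n}$ lies between $C_\gamma$ and $C$. If every $r_j\le r$ and $\tau=(r+\sqrt r)/(k-1)<1$, then*

$$\gamma\le\sqrt{\tau(2-\tau)}+\sqrt{\frac{2\log n}{k-1}}.$$

*Proof.* Normalize each block as in Lemma 1, and let $\phi_j(u)$ be the largest eigenvalue of the $j$th block of $B(u)$. Then $\gamma\le\max_j\phi_j\le1$ on $\Sigma_k$. Each $\phi_j$ is $1$-Lipschitz and, by Lemma 3, has mean at most $\sqrt{\tau(2-\tau)}$.

A $1$-Lipschitz function $\phi$ on $\Sigma_k$ satisfies $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{t^2/(2(k-1))}$; see [9, Chapter 5]. So for $t>0$,

$$\gamma\le\mathbb E\max_j\phi_j\le\sqrt{\tau(2-\tau)}+\frac{\log n}t+\frac t{2(k-1)}.$$

Now minimize over $t$. □

Taking the two blocks $B(u)$ and $-B(u)$ gives the sharp constant in Dvoretzky's theorem for the spectral norm at large distortion. Namely, if $\gamma\to0$ and $\gamma^4k\to\infty$, then the least $r$ for which Euclidean $\Re^k$ embeds linearly in $(S^r,\|\cdot\|)$ with distortion at most $1/\gamma$ is $(1+o(1))\gamma^2k/2$. The upper bound is supplied by Theorem 1(c) and (2).

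We close this section by showing that, for fixed $\gamma$, the order $\gamma^2k$ in Theorem 1(a) is asymptotically optimal among "arrow-shaped" maps with a border of width $o(k)$. Suppose that $L$ has the shape (7), with diagonal blocks of orders $d=o(k)$ and $q$ and an arbitrary linear map $F$. If its adjoint has accuracy $\gamma$, then $\gamma\|z\|\le\|F(z)\|\le\|z\|$.

Define $\psi(a,w)\in\Re^{k-1}$ by $z^T\psi(a,w)=w^TF(z)a$. For unit vectors and any $\eta>0$,

$$\|\psi(a,w)-\psi(a',w')\|^2\le(1+\eta)\|w-w'\|^2+(1+\eta^{-1})\|a-a'\|^2 .$$

For a standard Gaussian $g\in\Re^{k-1}$, the Sudakov–Fernique inequality gives

$$\gamma\,\mathbb E\|g\|\le\mathbb E\|F(g)\|\le\sqrt{(1+\eta)q}+\sqrt{(1+\eta^{-1})d}.$$

Hence $q\ge(1-o(1))\gamma^2k$. By Theorem 1(c), maps of this shape are therefore not optimal for fixed $\gamma<1-1/\sqrt2$ and large $k$.

## 3. Additional equality constraints

We now allow $(\mathcal P')$ to contain further homogeneous linear equations on $X$. Let $r_e(k,\gamma)$ be the least $r$ for which there are a subspace $\mathcal L\subseteq S^r$ and a linear map $M':\mathcal L\to\Re^{k+1}$ with

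$$C_\gamma\subseteq M'(\mathcal L\cap S^r_+)\subseteq C .$$

By [10], $r_e(k,\gamma)\le r_e(k,1)=\lceil2\sqrt{k-1}\rceil$. Comparing dimensions gives $r_e(r_e+1)/2\ge k+1$. Each of these bounds is asymptotically exact at one end of the range.

**Theorem 2.** (a) *There is an absolute constant $\kappa$ such that, for all $k\ge2$ and $0<\gamma<1$,*

$$r_e(k,\gamma)^2\ge4(k-1)\left(1-\frac\kappa{\log(1/(1-\gamma))}\right).$$

(b) *For fixed $0<\gamma<1/72$ and $k\to\infty$,*

$$r_e(k,\gamma)^2\le\frac{(2+o(1))k}{1-72\gamma}.$$

*In particular, as $k\to\infty$, we have $r_e(k,\gamma)=(2+o(1))\sqrt k$ if $\gamma\to1$, and $r_e(k,\gamma)=(\sqrt2+o(1))\sqrt k$ if $\gamma\to0$.*

Part (a) replaces the dimension count of [10] by a packing count. Counting arguments for semidefinite formulations appear earlier in [3]. Part (b) follows the proof of Milman's quotient of subspace theorem [11].

*Proof.* (a) Put $t=1-\gamma$. By taking $\kappa\ge\log10$, we may assume $t\le1/10$. Let $u_1,\dots,u_n$ be a maximal subset of $\Sigma_k$ with mutual distances at least $2\sqrt t$. The balls of radius $2\sqrt t$ about these points cover $\Sigma_k$. Their projections cover the unit ball of $\Re^{k-1}$, so

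$$n\ge(2\sqrt t)^{-(k-1)}.\tag{9}$$

Choose $Z_j\in\mathcal L\cap S^r_+$ with $M'(Z_j)=(1,\gamma u_j^T)^T$. Restrict to the range of their average and apply a congruence. We may then assume that the average is $I_s$, where $s\le r$. Thus $I\in\mathcal L$, and $M'(I)=(1,\bar u^T)^T$ with $\|\bar u\|\le1$. At least half of the $Z_j$ have trace at most $2s$, and we keep only these.

Put $X_j=Z_j+tI$. We claim that the sets

$$\mathcal I_j=\{Y\in S^s:X_j\preceq Y\preceq2X_j\}$$

are disjoint. If $\mathcal I_j$ meets $\mathcal I_l$, then $2X_l-X_j\in\mathcal L\cap S_+^s$. Its image lies in $C$, which gives $\gamma\|2u_l-u_j\|\le1+2t$. Hence

$$1+2\|u_l-u_j\|^2=\|2u_l-u_j\|^2\le\left(\frac{1+2t}{1-t}\right)^2<1+8t,$$

and so $j=l$. All the $\mathcal I_j$ lie in $\Omega=\{Y:Y\succeq tI,\ \operatorname{tr}Y\le6s\}$.

The measure $d\mu=(\det Y)^{-(s+1)/2}dY$ is invariant under congruence. So every $\mathcal I_j$ has the same measure as $\mathcal I=\{Y:I\preceq Y\preceq2I\}$. We normalize $\mu$ so that, in terms of the eigenvalues $\lambda_1\ge\dots\ge\lambda_s$, its density is

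$$\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{-(s+1)/2}.$$

To bound $\mu(\mathcal I)$ from below, confine $\lambda_i$ to the interval of length $1/(2s)$ with right endpoint $2-(i-1)/s$. Then $\lambda_i-\lambda_j\ge(j-i)/(2s)$ for $i<j$. Therefore

$$\mu(\mathcal I)\ge(2s)^{-s}\,2^{-s(s+1)/2}\prod_{l=1}^{s-1}\frac{l!}{(2s)^l}\ge e^{-O(s^2)},$$

where we used $l!\ge(l/e)^l$ and $(l/s)^l\ge e^{-s}$.

On $\Omega$ we have $t\le\lambda_i\le6s/i$. The density is at most $\prod_i\lambda_i^{\nu_i-1}$, where $\nu_i=(s+1)/2-i$. The integral of the $i$th factor over $[t,6s/i]$ is at most

- $2(6s/i)^s$, if $\nu_i>0$;
- $2t^{\nu_i}$, if $\nu_i<0$;
- $\log(6s/t)\le8(6s/t)^{1/8}$, if $\nu_i=0$.

The last case occurs only for odd $s$. The negative $\nu_i$ sum to $-s^2/8$ for even $s$, and to $-(s^2-1)/8$ for odd $s$. Since $\prod_{i=1}^s(6s/i)\le(6e)^s$, we get

$$\mu(\Omega)\le e^{O(s^2)}t^{-s^2/8}.$$

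It follows that $n/2\le e^{\kappa_1r^2}t^{-r^2/8}$ for an absolute constant $\kappa_1$. With $\Lambda=\log(1/t)$, inequality (9) now gives

$$(k-1)(\Lambda/2-2\log2)\le r^2(\Lambda/8+\kappa_1).$$

This proves (a) for any $\kappa\ge8\kappa_1+4\log2$.

(b) Put $\delta=36\gamma$, $n=\lceil\delta r^2/2\rceil$ and $\beta=\sqrt{\delta r}/3$. Let $V$ be the space of matrices in $S^r$ of trace zero, and let

$$T=\{Y\in V:\|Y\|_F=1,\ \|Y\|_1\le\beta\}.$$

A standard Gaussian $B_1\in S^r$ satisfies $\mathbb E\|B_1\|\le\sqrt{2r}+O(1)$. Hence

$$w(T)\le\beta\,\mathbb E\|B_1\|\le(2/3+o(1))\sqrt n .$$

Gordon's escape theorem [6] states that if $w(T)<\alpha_n$, where $\alpha_n=(1+o(1))\sqrt n$ is the expected length of a standard Gaussian vector in $\Re^n$, then a uniformly random subspace of codimension $n$ meets $T$ with probability at most $3.5\exp(-(\alpha_n-w(T))^2/18)$.

Take a uniformly random orthogonal decomposition $V=V_0\oplus V_1\oplus V_2$ with $\dim V_1=\dim V_2=n$. For large $r$, both $V_0\oplus V_1$ and $V_0\oplus V_2$ miss $T$ with positive probability. So we can fix a decomposition for which

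$$\|Z\|_1\ge\beta\|Z\|_F\qquad\text{for all }Z\in(V_0\oplus V_1)\cup(V_0\oplus V_2).\tag{10}$$

Let $\mathcal L=\Re I\oplus V_0\oplus V_1$, identify $V_0$ isometrically with a coordinate space, and define

$$M'(x_0I+Y_0+Y_1)=\Big(x_0,\ \frac\beta{2r}Y_0\Big),\qquad Y_i\in V_i .$$

If $x_0I+Y_0+Y_1\succeq0$, then $\|Y_0+Y_1\|_1\le2rx_0$. By (10), $\|Y_0\|_F\le2rx_0/\beta$, so the image lies in the second order cone.

Conversely, let $Y_0\in V_0$ with $\|Y_0\|_F\le\beta/2$. By (10), the functional $Z\mapsto Y_0\bullet Z$ on $V_0\oplus V_2$ has norm at most $1/2$ for the trace norm. By the Hahn–Banach theorem, it is represented by a matrix in $S^r$ of spectral norm at most $1/2$. The trace-free part of that matrix has spectral norm at most $1$, and it has the form $Y_0+Y_1$ with $Y_1\in V_1$. Hence $I+Y_0+Y_1\succeq0$.

Thus the image contains the narrower cone with parameter $\beta^2/(4r)=\gamma$. Finally, $\dim V_0=(1-72\gamma+o(1))r^2/2$. Choosing the least $r$ with $\dim V_0\ge k$, and deleting surplus coordinates, proves (b).

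The last assertion follows from (a), (b), the two bounds stated before the theorem, and the monotonicity of $r_e(k,\gamma)$ in $\gamma$. □

Letting $\gamma\to1$ in Theorem 2(a) with $k$ fixed recovers the bound $r_e(k,1)\ge2\sqrt{k-1}$ of [10].
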